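# The Price of Normality in Post-Selection Inference with HSIC

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-selection inference with HSIC-Lasso needs a Gaussian estimate of the vector of HSIC-values. Existing methods obtain one only asymptotically, and they raise the standard error near independence from $1/n$ to $1/\sqrt n$. We determine how much precision must really be given up. For $p$ features and $p(p+\log(1/\delta))\lesssim n$, we construct an estimator that is within total variation distance $\delta$ of a Gaussian law with the true mean and a reported covariance, for every distribution of the data. Its standard errors near independence are of order $\sqrt{p+\log(1/\delta)}/n$, and we prove that this order is optimal. Away from independence, its variance is arbitrarily close to the efficiency bound. As a consequence, truncated Gaussian inference becomes exponentially accurate in finite samples, without a model for the data.

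## 1 Introduction

A model chosen by looking at the data cannot be analysed as though it had been fixed beforehand. Post-selection inference (PSI) corrects for this by conditioning on the outcome of the selection (Fithian et al., 2014). Its main tool, the truncated Gaussian pivot of Lee et al. (2016), requires the selection to be based on a Gaussian vector of known covariance.

Model-free feature selection often relies on the Hilbert-Schmidt independence criterion (HSIC) of Gretton et al. (2005). For a feature that is independent of the response, the usual estimator has an error of order $1/n$ and a non-Gaussian limit. Yamada et al. (2018), Lim et al. (2020) and, for HSIC-Lasso, Freidling et al. (2021) therefore replace it by block or incomplete U-statistics. The error then grows to $1/\sqrt n$. Moreover, the guarantees are asymptotic, for a fixed distribution and a fixed number of features. Longer blocks help only in part. With $b$ blocks, the null standard error is of order $\sqrt b/n$ and the Berry–Esseen bound is of order $b^{-1/2}$, so accuracy $\delta$ costs a standard error of order $1/(\delta n)$.

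More recent quadratic-time statistics are asymptotically normal under independence (Shekhar et al., 2023; Laumann et al., 2026). This calibrates a test, but PSI needs the joint law of null, weak and strong features, each centred at its true value. Other approaches keep the non-Gaussian limit and resample (Chen & Fang, 2019; Cai & Hu, 2026), or derive intervals from an estimate of the underlying operator (Wornbard et al., 2026).

We ask how precise an estimator of the HSIC-vector can be if it has to be Gaussian up to an error $\delta$. First, we construct such an estimator with variances
$$
\text{efficient variance}\;+\;O\Big(\frac{p+\log(1/\delta)}{n^2}\Big),
$$
up to an arbitrarily small loss in the first term. Second, we show that neither $p$ nor $\log(1/\delta)$ can be removed. Finally, we deduce finite-sample selective inference for HSIC-Lasso and for any other rule applied to the estimate. We know of no earlier result of either the first or the second kind.

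## 2 Background

We recall the Gaussian pivot and the facts about HSIC that are needed below.

### 2.1 Truncated Gaussian Pivots

Let $F^I_{\mu,\sigma^2}$ be the distribution function of $\mathcal N(\mu,\sigma^2)$ conditioned on $I\subseteq\mathbb R$.

**Lemma 1** (Lee et al., 2016; Fithian et al., 2014). *Let $H\sim\mathcal N(\theta,\Sigma)$ with $\Sigma$ positive definite, let $\hat S(H)$ be a measurable selection rule with finitely many values, and let $\eta\ne0$. Put $\sigma^2=\eta^T\Sigma\eta$ and $I_S=\{x:\hat S(H+\Sigma\eta\,(x-\eta^TH)/\sigma^2)=S\}$. Given $\hat S=S$, the variable*
$$
T_S=F^{I_S}_{\eta^T\theta,\sigma^2}(\eta^TH)\tag{1}
$$
*is uniform on $(0,1)$.*

HSIC-Lasso (Yamada et al., 2014), in the form used by Freidling et al. (2021), selects the support of
$$
\operatorname*{argmin}_{\beta\in\mathbb R_+^p}\;-\beta^TH+\tfrac12\beta^TM\beta+\lambda\,\beta^Tw .
$$
Here $H$ estimates the dependence between features and response, and the positive definite matrix $M$ estimates the dependence among features. By the Karush–Kuhn–Tucker conditions, $\{\hat S=S\}$ is a polyhedron in $H$, so $I_S$ is an interval. Both the HSIC-target $\theta_j$ and the partial target $(M_{SS}^{-1}\theta_S)_j$ have the form $\eta^T\theta$.

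### 2.2 The HSIC-Vector

We observe $n$ independent copies of $(X^{(1)},\dots,X^{(p)},Y)\sim P$. The kernels $k$ and $l$ are measurable, bounded by one, and have separable reproducing kernel Hilbert spaces. With $k_x=k(\cdot,x)$ and $l_y=l(\cdot,y)$, put
$$
\Omega_j=(k_{X^{(j)}}-\mathrm Ek_{X^{(j)}})\otimes(l_Y-\mathrm El_Y),\qquad C_j=\mathrm E\,\Omega_j,\qquad \theta_j=\mathrm{HSIC}(X^{(j)},Y)=|C_j|^2 .
$$
The complete U-statistic has asymptotic variance $v_j/n$, where
$$
v_j=4\operatorname{Var}\langle C_j,\Omega_j\rangle\le64\,\theta_j .
$$
This is the nonparametric efficiency bound (Dette & Han, 2026). It vanishes under independence.

## 3 Gaussian Estimation of HSIC

This section contains the upper bound, the construction behind it, the lower bounds and the application to PSI. Throughout, $\delta\in(0,1)$ and $L=\log(1/\delta)$.

### 3.1 Attainable Precision

**Definition 2.** A possibly randomised statistic $(H,\widehat\Sigma)$, with $\widehat\Sigma$ positive definite, is *$\delta$-Gaussian* if, for every $P$,
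$$
d_{\mathrm{TV}}\Big(\mathrm{Law}\big(\widehat\Sigma,\;\widehat\Sigma^{-1/2}(H-\theta)\big),\;\mathrm{Law}(\widehat\Sigma)\otimes\mathcal N(0,\mathrm{Id})\Big)\le\delta .\tag{2}
$$

Thus, up to an error $\delta$, one may treat $\widehat\Sigma$ as known and $H$ as $\mathcal N(\theta,\widehat\Sigma)$.

**Theorem 3.** *There is an absolute constant $K_0$, and for each $\gamma\in(0,1/10]$ a constant $K_\gamma$, with the following property. If $p(p+L)\le n/K_\gamma$, there is a $\delta$-Gaussian estimator such that, for every $P$, with probability at least $1-\delta$,*
$$
\widehat\Sigma_{jj}\le\frac{v_j+K_0\gamma\,\theta_j}{n}+K_\gamma\,\frac{p+L}{n^2}\qquad\text{for all }j.\tag{3}
$$
*The matrix $\widehat\Sigma$ is computed from a first fold $\mathcal D_1$ of at most $\gamma n$ observations, and (2) also holds with $\mathcal D_1$ as the first component of both laws.*

The features may be arbitrarily dependent. No condition is imposed on densities, kernel spectra or signal strengths.

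### 3.2 Construction

Let $\varepsilon>0$ be sufficiently small in terms of $\gamma$, and set
$$
R^2=(p+L)/\varepsilon,\qquad r=\varepsilon^{1/3}R,\qquad g=\lceil1/\gamma\rceil+1,\qquad n'=\lfloor n/g\rfloor,\qquad \nu=(1-2\gamma)n'.
$$

**Grouping.** Divide the data into $n'$ groups of size $g$. Each group yields $\xi=(\xi_1,\dots,\xi_p)$, where $\xi_j$ is the sample cross-covariance of $k_{X^{(j)}}$ and $l_Y$, with divisor $g-1$. These vectors are i.i.d. in a direct sum of $p$ Hilbert spaces, with mean $C=(C_1,\dots,C_p)$ and $|\xi_j|\le2$. For $u\in\mathbb C^p$, let $D_u$ multiply the $j$-th component by $u_j$. Inner products are extended bilinearly to complex vectors, while $|\cdot|$ denotes the Hermitian norm.

**First fold.** Let $\widehat C$ and $\widehat\Gamma$ be the mean and covariance operator of the empirical distribution of the first $\lfloor\gamma n'\rfloor$ vectors. Put $\hat\theta^0_j=|\widehat C_j|^2$ and $\widehat\Gamma_+=\widehat\Gamma+(\gamma/g)\mathrm{Id}$. Define $\widehat\Sigma$ by
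$$
u^T\widehat\Sigma u=\frac{4(1+4\gamma)}{\nu}\,\big|\widehat\Gamma_+^{1/2}D_u\widehat C\big|^2+\frac{R^2}{\varepsilon^2\nu^2}\Big(\operatorname{tr}(D_u\widehat\Gamma D_u\widehat\Gamma)+|u|^2\Big),\qquad u\in\mathbb R^p.\tag{4}
$$

**Second fold.** Draw $N\sim\mathrm{Poisson}(\nu)$, take $N$ further vectors $\xi^i$, and put $\zeta^i=\xi^i-\widehat C$. For $t\in\mathbb C^p$ and $u=\widehat\Sigma^{-1/2}t$, define
$$
a_i=\frac2\nu\langle D_u\widehat C,\zeta^i\rangle,\qquad W_{ii'}=\frac2{\nu^2}\langle\zeta^i,D_u\zeta^{i'}\rangle\quad(i\neq i'),\qquad W_{ii}=0,
$$
$$
Z(t)=\sum_{\mathfrak m}\;\prod_{\{i,i'\}\in\mathfrak m}W_{ii'}\prod_{i\text{ unmatched}}(1+a_i).\tag{5}
$$
The sum runs over all matchings $\mathfrak m$ of $\{1,\dots,N\}$, including the empty one.

**Output.** Let $\hat m=\nabla Z(0)$ and
$$
q(y)=(2\pi)^{-p}\int_{|t|\le R/2}e^{-\mathrm it\cdot y-|t|^2/2}\,Z(\mathrm it)\,dt .\tag{6}
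$$
Draw $y$ from the density proportional to $\max(q,0)$ on $\{|y-\hat m|\le r\}$, and return $H=\hat\theta^0+\widehat\Sigma^{1/2}y$. If there are too few groups, or this density is undefined, take $y=0$.

Given the first fold, $Z(\mathrm it)$ is unbiased for $e^{\mathrm it\cdot m}$, where $m=\widehat\Sigma^{-1/2}(\theta-\hat\theta^0)$. Hence $q$ is almost unbiased for the density of $\mathcal N(m,\mathrm{Id})$. The main task of the proof is to show that $q$ is also almost a probability density, with an exponentially small error in growing dimension. The details are in Appendix A.2.

Simulating one model from another by finding a signed kernel and discarding its negative part is an idea used by Lou et al. (2024). For $W=0$, formula (5) is the Poisson estimator of an exponential (Beskos et al., 2006). Randomisation before selection was studied by Tian & Taylor (2018).

### 3.3 Lower Bounds

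**Theorem 4.** *Let $(H,\widehat\Sigma)$ be any $\delta$-Gaussian estimator.*

*(i) Let $L\le n$, and let $P$ be any distribution under which $X^{(j)}$ and $Y$ are independent. Let $f_1(X^{(j)})$ and $f_2(Y)$ be centred and bounded by one, with*
$$\kappa=\big|\mathrm E[f_1(X^{(j)})k_{X^{(j)}}]\big|^2\,\big|\mathrm E[f_2(Y)l_Y]\big|^2>0.$$
*Then*
$$
P\Big(\widehat\Sigma_{jj}\le\frac{\kappa^2L}{264\,n^2}\Big)\le6\,\delta^{1/528}.
$$

*(ii) Let $\delta\le1/100$, and suppose that $\kappa_0=|k_{x_+}-k_{x_-}|^2\,|l_{y_+}-l_{y_-}|^2/16>0$ for some points $x_\pm,y_\pm$. Then there is a $P$ with $\max_j\theta_j\le1/n$ and*
$$
P\Big(\frac{\operatorname{tr}\widehat\Sigma}{p}\ge10^{-10}\,\frac{\kappa_0^2\,p}{n^2}\Big)\ge0.7 .
$$

Part (i) applies at every null distribution with non-constant embeddings. Like the impossibility results of Hirano & Porter (2012), it uses the smoothness of expectations along a submodel, which we continue into the complex plane. Part (ii) uses a common factor that forces a large variance in a direction which the data cannot locate.

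Let $s(n,p,\delta)$ be the infimum of all $s>0$ for which some $\delta$-Gaussian estimator satisfies $P(\max_j\widehat\Sigma_{jj}\le s^2)\ge1/2$ whenever $\max_j\theta_j\le1/n$.

**Corollary 5.** *Suppose that $\kappa_0>0$, $\delta\le1/100$ and $p(p+L)\le cn$ for a small absolute constant $c$. Then, up to factors depending only on $\kappa_0$,*
$$
s(n,p,\delta)\asymp\frac{\sqrt{p+\log(1/\delta)}}{n}.
$$

### 3.4 Selective Inference in Finite Samples

**Corollary 6.** *Use the estimator of Theorem 3. Let $\hat S\subseteq\{1,\dots,p\}$ be any measurable function of $(\mathcal D_1,H)$, and let the contrasts $\eta_S\ne0$ depend on $\mathcal D_1$. Compute (1) with $\Sigma=\widehat\Sigma$. Then, for every $P$,*
$$
\sum_SP(\hat S=S)\,\sup_{x\in[0,1]}\big|P(T_S\le x\mid\hat S=S)-x\big|\le2\delta .
$$

This covers both targets of HSIC-Lasso when $M$ is computed on the first fold. The tuning parameters may also depend on $H$, although $I_S$ need not then be an interval.

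For instance, take $\delta=e^{-2p}/n^2$. Every model selected with probability at least $e^{-p}/n$ has conditional coverage error at most $2e^{-p}/n$. All other models together have probability below $1/n$. By (3), the signal-to-noise ratio of feature $j$ diverges once $\theta_j\gg\sqrt{p+\log n}/n$. With blocks of fixed size, this requires $\theta_j\gg n^{-1/2}$.

## 4 Discussion and Outlook

The loss of a factor $\sqrt n$ in kernel-based PSI is not forced by the Gaussian pivot. The necessary factor is $\sqrt{p+\log(1/\delta)}$, and it matters only near degeneracy. Sample splitting with a permutation test also detects dependence of order $1/n$, but it supplies no exact pivot for a non-zero HSIC-value or a partial target.

Our results concern statistical precision. The constants are not optimised, and we give no efficient algorithm for sampling from (6). The upper bound requires $p$ to be at most of order $\sqrt n$. Larger problems can be screened on an additional independent fold, after which the results apply to the retained features. The optimal rate for larger $p$ without screening remains open.

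## A Proofs

We write $\varphi$ for the standard normal density on $\mathbb R^p$ and $\mathbf 1$ for the vector of ones.

### A.1 Intermediary Results

We use three known inequalities. In the first two, $X_1,\dots,X_m$ are i.i.d. and centred.

- **(B1)** (Pinelis & Sakhanenko, 1986.) For Hilbert space vectors with $|X_i|\le b$ and $\mathrm E|X_i|^2\le\sigma^2$, we have $|\sum X_i|\le\sigma\sqrt{2mx}+bx$ with probability at least $1-2e^{-x}$.
- **(B2)** (Hsu et al., 2012.) For symmetric matrices with $\|X_i\|\le b$, $\|\mathrm EX_i^2\|\le\sigma^2$ and $\operatorname{tr}\mathrm EX_i^2\le d\sigma^2$, and for $x\ge3$, we have $\|\sum X_i\|\le\sigma\sqrt{2mx}+bx$ with probability at least $1-2de^{-x/2}$. Finite-dimensional compression extends this to Hilbert-Schmidt operators.
- **(B3)** (Hanson–Wright; Rudelson & Vershynin, 2013.) Let $Q$ be a quadratic form in independent centred real variables whose sub-Gaussian norms are bounded by an absolute constant. If its coefficient matrix has Frobenius norm at most $\alpha$, then $\mathrm E\exp(c|Q-\mathrm EQ|/\alpha)\le2$ for an absolute $c>0$.

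The polynomial (5) is a monomer-dimer partition function (Heilmann & Lieb, 1972) with complex weights. We control its logarithm by solving the cavity equations, cf. Zdeborová & Mézard (2006).

**Lemma 7.** *Let $R\ge1$, and let $\alpha>0$ be at most a small absolute constant. Let $a\in\mathbb C^N$, and let $W$ be complex symmetric with zero diagonal and rows of Euclidean norm at most $\alpha/R$. Suppose that*
$$
|a|_\infty\le\alpha,\qquad|a|\le R,\qquad|W\mathbf 1|_\infty\le\alpha,\qquad|W\mathbf 1|\le\alpha R,\qquad\|W\|_F\le\alpha .
$$
*Then the sum (5) equals*
$$
\exp\Big(\sum_ia_i+\tfrac12\mathbf 1^TW\mathbf 1-\tfrac12\sum_ia_i^2+V\Big),\qquad V=O(\alpha R^2).
$$
*The remainder $V$ is real for real $(a,W)$, and it is holomorphic along holomorphic families satisfying the assumptions.*

*Proof.* We solve $h=a+Wx$ with $x_i=1/(1+h_i)$. Equivalently, $h$ is a fixed point of
$$
h\mapsto a+W\mathbf 1-Wf(h),\qquad f(h)_i=h_i/(1+h_i).
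$$
On the closed convex set $\{|h|_\infty\le1/2,\ |h|\le2R\}$ we have $|f(h)|\le4R$. The map therefore sends this set into itself, and it is $4\alpha$-Lipschitz in the Euclidean norm. Its fixed point satisfies
$$
|h|_\infty\le6\alpha,\qquad|h-a|\le5\alpha R.
$$
As a uniform limit of the iterates started at zero, it has the asserted reality and holomorphy properties.

For an entire function $G$ on $\mathbb C^N$, put $\mathcal M[G]=\prod_i(1+\partial_i)G(0)$. The sum (5) is $\mathcal M[\exp(a\cdot z+z^TWz/2)]$. The product rule gives
$$
\mathcal M[e^{h\cdot z}G(z)]=\prod_i(1+h_i)\;\mathcal M[G(x_1z_1,\dots,x_Nz_N)].
$$
Let $\omega_i=2e^{\mathrm i\vartheta_i}$ be independent, where $\vartheta_i$ has density $(1+\cos\vartheta)/(2\pi)$. Then $\mathrm E\omega_i=1$ and $\mathrm E\omega_i^d=0$ for $d\ge2$, so $\mathcal M[G]=\mathrm EG(\omega)$. Since
$$
a\cdot z+\tfrac12z^TWz=h\cdot z-\tfrac12x^TWx+\tfrac12(z-x)^TW(z-x),
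$$
the sum (5) equals
$$
\prod_i(1+h_i)\;e^{-x^TWx/2}\;\mathrm Ee^{Q},\qquad Q=\tfrac12\sum_{i\ne i'}W_{ii'}x_ix_{i'}(\omega_i-1)(\omega_{i'}-1).
$$
By polarisation, $Q$ is a combination of boundedly many centred real quadratic forms, each in independent bounded variables and each with Frobenius norm $O(\alpha)$. Thus (B3) gives $\mathrm Ee^Q=1+O(\alpha)$.

We take principal logarithms of $1+h_i$ and $\mathrm Ee^Q$. The bounds on $h$ give
$$
\sum_i\log(1+h_i)=\sum_ia_i+\mathbf 1^TWx-\tfrac12\sum_ia_i^2+O(\alpha R^2).
$$
Finally, $\mathbf 1^TWx-\frac12x^TWx=\frac12\mathbf 1^TW\mathbf 1-\frac12f(h)^TWf(h)$, and the last term is $O(\alpha R^2)$. ∎

The next lemma gives positivity of an oscillatory integral whose phase may be large. Its proof uses repeated integration by parts, in the manner of the Schwinger–Dyson equations.

**Lemma 8.** *Let $\alpha>0$ be at most a small absolute constant, and let $p\le\alpha\varrho^2$. Let $\Psi$ be holomorphic on $\{z\in\mathbb C^p:|z|<\varrho\}$, with $|\Psi|\le\alpha\varrho^2$ and $\Psi(-s)=\overline{\Psi(s)}$ for real $s$. Then*
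$$
\int_{|s|\le\varrho/4}e^{\Psi(s)}\varphi(s)\,ds\ge e^{-5\alpha\varrho^2}.
$$

*Proof.* Put $\rho=\varrho/2$. For a power series $f=\sum_mf_m$, with $f_m$ homogeneous of degree $m$, define
$$
\|f\|=\sum_m\sup_{|z|\le\rho}|f_m(z)|.
$$
Cauchy's estimate gives $\|\Psi_m\|\le2^{-m}\alpha\varrho^2$. For $m\ge1$ and $|z|\le\rho$, it also gives
$$
|\nabla f_m(z)|\le\frac{em}{\rho}\|f_m\|,\qquad|\Delta f_m(z)|\le\frac{4e\,m(m+p)}{\rho^2}\|f_m\|.\tag{7}
$$
For the gradient, use circles of radius $\rho/m$. For the Laplacian, choose a real orthonormal basis in which all but at most two vectors are orthogonal to $\operatorname{Re}z$ and $\operatorname{Im}z$. Use radius $\rho/m$ in the exceptional directions and $\rho/\sqrt m$ in the others. On all these circles, $|f_m|\le e\|f_m\|$.

For $\tau\in[0,1]$, let
$$
[f]_\tau=\int_{|s|\le\rho/2}f\,e^{\tau\Psi}\varphi\,ds,\qquad J(\tau)=[1]_\tau,\qquad
\mathcal Tf=\sum_{m=1}^{d}\frac{\Delta f_m+\tau\nabla\Psi\cdot\nabla f_m}{m},
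$$
where $d=\lfloor\rho^2/100\rfloor$. By (7), for small $\alpha$,
$$
\|\mathcal Tf\|\le\big(4e(d+p)/\rho^2+8e^2\alpha\big)\|f\|\le\|f\|/2 .
$$
For $1\le m\le d$, write $f_m=s\cdot\nabla f_m/m$ and apply the divergence theorem to $e^{\tau\Psi}\varphi\nabla f_m$. The surface integral of $\varphi$ over $|s|=\rho/2$ is the $\chi_p$-density at $\rho/2$, which is at most $e^{-\rho^2/16}$ because $p\le4\alpha\rho^2$. For $m>d$, use $|f_m|\le2^{-d}\|f_m\|$ on the domain of integration. Since $|e^{\tau\Psi}|\le e^{\alpha\varrho^2}$, we obtain an absolute $c>0$ such that
$$
\big|[f]_\tau-f(0)J(\tau)-[\mathcal Tf]_\tau\big|\le e^{-c\varrho^2}\|f\| .
$$
Applying this to $f,\mathcal Tf,\mathcal T^2f,\dots$ and summing yields
$$
|[f]_\tau|\le2\|f\|\big(|J(\tau)|+e^{-c\varrho^2}\big).
$$
In particular, $|J'(\tau)|=|[\Psi]_\tau|\le4\alpha\varrho^2(|J(\tau)|+e^{-c\varrho^2})$.

The function $J$ is real by symmetry, and $J(0)\ge1/2$. As long as $J$ is positive, Grönwall's inequality gives
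$$
J(\tau)\ge\tfrac12e^{-4\alpha\varrho^2}-e^{-c\varrho^2}\ge e^{-5\alpha\varrho^2},
$$
where we used $\alpha\varrho^2\ge1$ and $\alpha\le c/7$. Hence $J$ has no zero on $[0,1]$, and the bound holds at $\tau=1$. ∎

The last lemma is a form of the Fock space isometry for Poisson processes (Last & Penrose, 2011).

**Lemma 9.** *Let $\zeta^1,\zeta^2,\dots$ be bounded i.i.d. Hilbert space vectors with mean $\mu$ and second moment operator $\Gamma_\circ$, and let $N\sim\mathrm{Poisson}(\nu)$ be independent of them. For a polynomial $G(x)=\sum_dG_d(x,\dots,x)$ with bounded $d$-linear forms $G_d$, put*
$$
\mathcal U[G]=\sum_d\nu^{-d}\sum_{i_1,\dots,i_d\le N\text{ distinct}}G_d(\zeta^{i_1},\dots,\zeta^{i_d}).
$$
*Let $\Xi=(\Xi_1+\mathrm i\Xi_2)/\sqrt2$, with $\Xi_1,\Xi_2$ independent $\mathcal N(0,\Gamma_\circ/\nu)$. Then $\mathrm E\,\mathcal U[G]=G(\mu)$ and $\mathrm E|\mathcal U[G]|^2=\mathrm E|G(\mu+\Xi)|^2$.*

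*Proof.* The first identity follows from the factorial moments of $N$. For real vectors $h,h'$,
$$
\mathrm E\prod_{i\le N}\Big(1+\frac{s\langle h,\zeta^i\rangle}\nu\Big)\Big(1+\frac{s'\langle h',\zeta^i\rangle}\nu\Big)
=e^{s\langle h,\mu\rangle+s'\langle h',\mu\rangle+ss'\langle h,\Gamma_\circ h'\rangle/\nu}
=\mathrm Ee^{s\langle h,\mu+\Xi\rangle+s'\langle h',\mu+\bar\Xi\rangle}.
$$
Comparing coefficients in $s,s'$ shows that $\mathcal U$ preserves inner products between powers of linear forms. These span the polynomials in finitely many coordinates. Finite-dimensional projection and dominated convergence give the general case. ∎

### A.2 Proof of Theorem 3

The constants in $\lesssim$ and $O(\cdot)$, and the constants $c>0$, depend only on $\gamma$. We choose $\varepsilon$ small in terms of these constants and take $K_\gamma\ge\varepsilon^{-3}$. Then $\nu$ and the size of the first fold are of order $n$, and
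$$
p\le\varepsilon R^2,\qquad pR^2\lesssim\varepsilon^2\nu .\tag{8}
$$
For the analysis, extend the second fold to an infinite i.i.d. sequence.

**Step 1: Good events.** Let $\Gamma=\operatorname{Cov}(\xi)$, so that $\operatorname{tr}\Gamma\le4p$. Put
$$
\Gamma_+=\Gamma+\frac\gamma g\mathrm{Id},\qquad\mu=C-\widehat C,\qquad\bar\zeta=\frac1\nu\sum_{i\le N}\zeta^i,\qquad\widetilde\Gamma=\frac1\nu\sum_{i\le N}\zeta^i\otimes\zeta^i,
$$
and define a norm on $\mathbb R^p$ by $\|u\|_*^2=\operatorname{tr}(D_u\Gamma D_u\Gamma)+|u|^2$.

We claim that there are independent events $\mathcal E_1,\mathcal E_2$, determined by the respective folds and each of probability at least $1-e^{-5R^2}$, with the following properties for all $u\in\mathbb R^p$. On $\mathcal E_1$,
$$
(1-\gamma)\Gamma_+\preceq\widehat\Gamma_+\preceq(1+\gamma)\Gamma_+,\qquad|\Gamma_+^{1/2}D_u\mu|\lesssim\|u\|_*R/\sqrt\nu .\tag{9}
$$
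On $\mathcal E_1\cap\mathcal E_2$,
$$
N\le(1+\gamma/2)\nu,\qquad\widetilde\Gamma\preceq(1+\gamma)\Gamma_+,\qquad|\Gamma_+^{1/2}D_u\bar\zeta|\lesssim\|u\|_*R/\sqrt\nu .\tag{10}
$$

The bound on $N$ fails with probability at most $e^{-c\nu}$, and it ensures that enough groups are available. Condition on such an $N$.

The vector $\Gamma_+^{1/2}D_u(\xi-C)$ has second moment $O(\|u\|_*^2)$ and norm $O(\sqrt p\,|u|)$. Apply (B1) on each fold, with $x=6R^2$, to a $1/2$-net of the $\|\cdot\|_*$-sphere of size at most $5^p$. By (8), this gives the vector bounds in (9) and (10), since $\bar\zeta=\nu^{-1}\sum(\xi^i-C)+(N/\nu)\mu$. Taking coordinate vectors for $u$ also gives
$$
|\mu_j|^2\lesssim R^2/\nu,\qquad|\mu|^2\lesssim\varepsilon^2 .\tag{11}
$$

Next, let $z=\Gamma_+^{-1/2}(\xi-C)$. We have $|z|^2\lesssim p$ and $\mathrm E\,z\otimes z\preceq\mathrm{Id}$. Thus (B2) applies to $z\otimes z-\mathrm E\,z\otimes z$ with $b,\sigma^2,d$ of order $p$. For $x=12R^2$, the sum over either fold has norm $O(\varepsilon\nu)$. The operator bounds now follow from (11), because $\widehat\Gamma$ is the first-fold average of $(\xi-C)^{\otimes2}$ minus $\mu^{\otimes2}$, and
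$$
\zeta^{\otimes2}\preceq(1+\varepsilon)(\xi-C)^{\otimes2}+(1+\varepsilon^{-1})\mu^{\otimes2}.
$$
The failure probabilities sum to at most $e^{-5R^2}$ on each fold, which proves the claim.

We also need a comparison of traces. Let $\Gamma_1,\Gamma_2$ be positive operators whose diagonal blocks have trace $O(1)$, and suppose that $\Gamma_2\preceq2(\Gamma_1+\mathrm{Id})$. Replacing the two copies of $\Gamma_2$ in turn gives
$$
\operatorname{tr}(D_u\Gamma_2D_u\Gamma_2)\lesssim\operatorname{tr}(D_u\Gamma_1D_u\Gamma_1)+|u|^2 .\tag{12}
$$

In Steps 2–5 we condition on a first fold in $\mathcal E_1$. For real $t$ with $|t|\le R$ and $u=\widehat\Sigma^{-1/2}t$, equations (4), (9) and (12) imply
$$
\|u\|_*\lesssim\varepsilon\nu,\qquad\frac4\nu|\Gamma_+^{1/2}D_u\widehat C|^2\le\frac{|t|^2}{(1-\gamma)(1+4\gamma)}\le\frac{1-\gamma}{1+\gamma}|t|^2 .\tag{13}
$$

**Step 2: The logarithm of $Z$.** Work on $\mathcal E_2$, with $t$ as in (13). Since $|\zeta^i|\le4\sqrt p$ and $\Gamma_+\succeq(\gamma/g)\mathrm{Id}$, equations (8), (10), (12) and (13) give
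$$
|a|^2\le(1-\gamma)|t|^2,\qquad|a|_\infty\lesssim R\sqrt{p/\nu}\lesssim\varepsilon,\qquad
\|W\|_F^2\le\frac4{\nu^2}\operatorname{tr}(D_u\widetilde\Gamma D_u\widetilde\Gamma)\lesssim\varepsilon^2 .
$$
Each number $\langle\zeta^i,D_u\zeta^{i'}\rangle/\nu^2$, including those with $i=i'$, is $O(\varepsilon\sqrt p/\nu)$. The rows of $W$ therefore have norm $O(\varepsilon/R)$. Moreover,
$$
(W\mathbf 1)_i=\frac2\nu\langle\zeta^i,D_u\bar\zeta\rangle+O(\varepsilon\sqrt p/\nu),\qquad|\Gamma_+^{1/2}D_u\bar\zeta|\lesssim\varepsilon R\sqrt\nu .
$$
It follows that $|W\mathbf 1|_\infty\lesssim\varepsilon$ and $|W\mathbf 1|\lesssim\varepsilon R$.

Both $a$ and $W$ are linear in $t$. Separating real and imaginary parts extends these bounds to complex $|t|\le R$. Lemma 7 then yields
$$
Z(\mathrm it)\,e^{-t\cdot t/2}=\exp\Big(\mathrm it\cdot\hat m-\tfrac12t^TAt+V(\mathrm it)\Big),\qquad|V|\lesssim\varepsilon R^2 .\tag{14}
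$$
Here $t^TAt=t\cdot t-\sum_ia_i^2$, so $A$ is real and $\gamma\,\mathrm{Id}\preceq A\preceq\mathrm{Id}$. The function $V$ is holomorphic on $|t|<R$ and real at real arguments.

**Step 3: The mean of $q$.** Let $t$ be real with $|t|\le R/2$, and put
$$
G(x)=2\langle D_u\widehat C,x\rangle+\langle x,D_ux\rangle .
$$
Then $G(\mu)=t\cdot m$. Expanding (5) into single indices and pairs shows that $Z(\mathrm it)=\sum_d\mathrm i^d\,\mathcal U[G^d]/d!$, a finite sum for each $N$.

We apply Lemma 9 with $\Gamma_\circ=\Gamma+\mu\otimes\mu$, which satisfies $\Gamma_\circ\preceq\Gamma_+$ by (11). Write
$$
G(\mu+\Xi)=t\cdot m+Q_1+Q_2,\qquad Q_1=2\langle D_u(\widehat C+\mu),\Xi\rangle,\qquad Q_2=\langle\Xi,D_u\Xi\rangle .
$$
The variable $Q_1$ is circular Gaussian. By (9) and (13),
$$
\mathrm E|Q_1|^2\le2|t|^2+O(\varepsilon^2R^2)\le R^2 .
$$
The variable $Q_2$ is a centred Gaussian quadratic form whose coefficients have Frobenius norm $O(\varepsilon)$, by (12) and (13). Hence $\mathrm Ee^{4|Q_2|}\le2$ by (B3).

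In particular, $\mathrm Ee^{2|G(\mu+\Xi)|}<\infty$, so the series for $Z(\mathrm it)$ converges in $L^2$ by Lemma 9. The Cauchy–Schwarz inequality gives
$$
\mathrm EZ(\mathrm it)=e^{\mathrm it\cdot m},\qquad\mathrm E|Z(\mathrm it)|^2=\mathrm Ee^{-2\operatorname{Im}(Q_1+Q_2)}\le\sqrt2\,e^{2R^2}.
$$
Thus $\mathrm E[|Z(\mathrm it)|;\mathcal E_2^c]\le e^{-R^2}$. Fourier inversion and the Gaussian tail bound now show that
$$
\sup_y\big|\mathrm E[q(y);\mathcal E_2]-\varphi(y-m)\big|\le(2\pi)^{-p/2}e^{-cR^2}.\tag{15}
$$

**Step 4: The function $q$ is almost a density.** Put $\beta=e^{-r^2/10}$. We show that, on $\mathcal E_2$,

- (a) $q(y)>0$ for $|y-\hat m|\le r$;
- (b) $|q(y)|\le(2\pi)^{-p/2}\beta$ for $|y-\hat m|>r$;
- (c) $\int_{|y-\hat m|\le r}q(y)\,dy\le1+\beta$.

For (a), let $|y|\le r$. Substituting $t=A^{-1/2}s$ in (6) and using (14), we get
$$
q(\hat m+y)=\frac{(2\pi)^{-p/2}}{\sqrt{\det A}}\int_{|A^{-1/2}s|\le R/2}e^{\Psi(s)}\varphi(s)\,ds,\qquad\Psi(s)=-\mathrm is\cdot A^{-1/2}y+V(\mathrm iA^{-1/2}s).
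$$
Lemma 8 applies with $\varrho=\sqrt\gamma R$ and $\alpha=O(\varepsilon^{1/3})$. The ball $|s|\le\varrho/4$ therefore contributes at least $e^{-O(\varepsilon^{1/3}R^2)}$ to the integral. On the rest of the domain, $|e^\Psi|\le e^{O(\varepsilon R^2)}$, so the contribution has modulus at most $e^{-cR^2}$. This proves (a).

For (b) and (c), let $P_d$ be the Taylor polynomial of $e^{V(\mathrm it)}$ of degree $d=\lfloor\gamma R^2/8\rfloor$. We have $P_d(0)=Z(0)=1$. Cauchy's estimates give
$$
|e^{V(\mathrm it)}-P_d(t)|\le e^{O(\varepsilon R^2)}2^{-d}\qquad(|t|\le R/2),
$$
$$
|P_d(z)|\le e^{O(\varepsilon R^2)}\max(1,2|z|/R)^d\le e^{O(\varepsilon R^2)+\gamma|z|^2/4}\qquad(z\in\mathbb C^p).
$$
Define
$$
\tilde q(y)=(2\pi)^{-p}\int_{\mathbb R^p}P_d(t)\,e^{-\mathrm it\cdot y-t^TAt/2}\,dt .
$$
Then $\int\tilde q=1$, and the two bounds imply
$$
\sup_y|q(\hat m+y)-\tilde q(y)|\le(2\pi)^{-p/2}e^{-cR^2}.\tag{16}
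$$
Shift the contour to $z=t-\mathrm iA^{-1}y$. The exponent becomes $-(t^TAt+y^TA^{-1}y)/2$, while $\gamma|z|^2\le t^TAt+y^TA^{-1}y$. Therefore
$$
|\tilde q(y)|\le(2\pi)^{-p/2}e^{O(\varepsilon R^2)-|y|^2/4},\qquad\int_{|y|>r}|\tilde q|\le e^{O(\varepsilon R^2)-r^2/8}.\tag{17}
$$
A ball of radius $r$ has volume at most $(2\pi)^{p/2}e^{r^2/2}$, and $r^2=\varepsilon^{2/3}R^2$. For small $\varepsilon$, (16) and (17) give (b) and (c).

**Step 5: Total variation.** By (a)–(c) and (15), the law of the sampled $y$, restricted to $\mathcal E_2$, has a density $f\ge0$ satisfying
$$
f(y)\ge(1-\beta)\varphi(y-m)-2\beta(2\pi)^{-p/2}.
$$
The distance between the law of $y$ and $\mathcal N(m,\mathrm{Id})$ is thus at most
$$
\int(\varphi(y-m)-f(y))_+\,dy\le\beta+\int\min\{\varphi,\,2\beta(2\pi)^{-p/2}\}\le\beta+2^{p/2}\sqrt{2\beta}.
$$
The last step bounds the minimum by the geometric mean. Since $r^2=\varepsilon^{-1/3}(p+L)$, this is at most $\delta/2$ for small $\varepsilon$. Also $P(\mathcal E_1^c)\le\delta/2$, and $\widehat\Sigma^{-1/2}(H-\theta)=y-m$. This proves (2), jointly with $\mathcal D_1$.

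**Step 6: The variances.** The variable $\langle C_j,\xi_j\rangle$ is a U-statistic of order two on $g$ observations, with kernel
$$
\tfrac12\big\langle C_j,(k_x-k_{x'})\otimes(l_y-l_{y'})\big\rangle .
$$
The square of this kernel is at most $4\theta_j$. Hoeffding's decomposition gives
$$
\operatorname{Var}\langle C_j,\xi_j\rangle\le\frac{v_j}{4g}+\frac{8\theta_j}{g(g-1)},\qquad\text{so}\qquad4|\Gamma_+^{1/2}C_j|^2\le\frac{v_j+36\gamma\theta_j}{g}.
$$
The diagonal blocks of $\Gamma_+$ have norm at most 5. On $\mathcal E_1$, (11) therefore yields
$$
|\Gamma_+^{1/2}\widehat C_j|^2\le(1+\gamma)|\Gamma_+^{1/2}C_j|^2+O(R^2/\nu).
$$
Using (4), (9) and $g\nu\ge(1-3\gamma)n$, we obtain
$$
\widehat\Sigma_{jj}\le\frac{(1+4\gamma)(1+\gamma)^2}{1-3\gamma}\cdot\frac{v_j+36\gamma\theta_j}{n}+O\Big(\frac{p+L}{\varepsilon^3n^2}\Big).
$$
Since $v_j\le64\theta_j$, this is (3) for large enough $K_0$ and $K_\gamma$. ∎

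### A.3 Proof of Theorem 4

**Part (i).** For real $|z|\le\sqrt n$, let $dP_z=(1+zf_1f_2/\sqrt n)\,dP$. The marginals of $X^{(j)}$ and $Y$ are unchanged, so $\theta_j(P_z)=\kappa z^2/n$. Put $t=n/\kappa$ and
$$
G(z)=\mathrm E_P\Big[e^{\mathrm itH_j}\prod_{i=1}^n\big(1+zf_1(X_i^{(j)})f_2(Y_i)/\sqrt n\big)\Big].
$$
This is a polynomial in $z$. By Cauchy–Schwarz, $|G(z)|\le(1+|z|^2/n)^{n/2}\le e^{|z|^2/2}$ on $\mathbb C$. The entire functions $G_1(z)=G(z)e^{-\mathrm iz^2}$ and $G_2(z)=\overline{G_1(\bar z)}$ thus satisfy
$$
|G_1(z)|\le e^{|z|^2/2+\operatorname{Im}z^2},\qquad|G_2(z)|\le e^{|z|^2/2-\operatorname{Im}z^2}.\tag{18}
$$

Let $\rho^2=L/33$. For $z\in[-\rho,\rho]$, (2) gives
$$
\big|G_1(z)-\mathrm E_{P_z}e^{-t^2\widehat\Sigma_{jj}/2}\big|\le2\delta .\tag{19}
$$
The expectation is real, so $|G_1-G_2|\le4\delta$ on this interval.

Apply Hadamard's three circles theorem to $w\mapsto(G_1-G_2)(\rho(w+w^{-1})/2)$, with radii $1$, $3$ and $9$. By (18), the maximum on the outer circle is at most $2e^{32\rho^2}$. The maximum on the middle circle is therefore at most
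$$
\sqrt{8\delta}\,e^{16\rho^2}\le3e^{-\rho^2/2}.
$$
The image of the middle circle is an ellipse enclosing $|z|=\rho$, so the same bound holds on that circle. Together with (18), this shows that
$$
|G_1(\rho e^{\mathrm i\vartheta})|\le4\exp\big(\rho^2(\tfrac12-|\sin2\vartheta|)\big).
$$
The mean of $|\sin2\vartheta|$ is $2/\pi>5/8$. Subharmonicity of $\log|G_1|$ gives $|G_1(0)|\le4e^{-\rho^2/8}$. By (19),
$$
\mathrm E_Pe^{-t^2\widehat\Sigma_{jj}/2}\le6\,\delta^{1/264}.
$$
Markov's inequality completes the proof of (i).

**Part (ii).** Identify $x_\pm$ and $y_\pm$ with $\pm1$, and let $\tau=1/(100\sqrt n)$. For $a\in\{\pm1\}$ and $b\in\{\pm1\}^p$, define $P_{a,b}$ by tossing a fair coin.

- On heads, let $U_1=\dots=U_p$ be a single random sign with mean $a\tau$.
- On tails, let the $U_j$ be independent signs with means $b_j\tau$.

Let $Y$ be an independent uniform sign, and put $X^{(j)}=YU_j$. Then
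$$
\theta_j=\kappa_0\tau^2(1+ab_j)/2\le1/n,\qquad\theta(P_{+,b})-\theta(P_{-,b})=\kappa_0\tau^2b .
$$
Flipping $a$ or a single $b_j$ costs a Kullback–Leibler divergence of at most $2\tau^2$ per observation, even if the coins are revealed. By Pinsker's inequality, the law of the sample changes by at most $1/100$ in total variation.

Compare $a=+1$ with $a=-1$. Both the law of $(\widehat\Sigma,H)$ and that of $\widehat\Sigma$ change by at most $1/100$. By (2) and the triangle inequality,
$$
\mathrm E_{+,b}\,d_{\mathrm{TV}}\big(\mathcal N(0,\widehat\Sigma),\,\mathcal N(\kappa_0\tau^2b,\widehat\Sigma)\big)\le2\delta+0.02\le0.04 .
$$
The distance inside the expectation exceeds $0.68$ when the Mahalanobis distance exceeds $2$. Hence, with $P_{+,b}$-probability at least $0.94$,
$$
\kappa_0^2\tau^4\,b^T\widehat\Sigma^{-1}b\le4 .\tag{20}
$$

Now fix $a=+1$ and draw $b$ uniformly. Let $\mathcal F$ be generated by the data, the coins and the randomisation of the estimator. The likelihood factorises, so the $b_j$ are independent given $\mathcal F$. The bound on single flips gives $\mathrm E|\mathrm E[b_j\mid\mathcal F]|\le0.01$, and hence $\mathrm E\operatorname{Var}(b_j\mid\mathcal F)\ge0.99$.

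Let $\Pi$ project onto the leading $\lfloor p/10\rfloor$ eigenvectors of $\widehat\Sigma$. Then
$$
\mathrm E|b-\Pi b|^2\ge\mathrm E\sum_j(1-\Pi_{jj})\operatorname{Var}(b_j\mid\mathcal F)\ge0.89\,p .
$$
Since $|b-\Pi b|^2\le p$, we have $|b-\Pi b|^2\ge p/2$ with probability at least $0.78$. The remaining eigenvalues are at most $10\operatorname{tr}\widehat\Sigma/p$, so on this event
$$
b^T\widehat\Sigma^{-1}b\ge\frac{p^2}{20\operatorname{tr}\widehat\Sigma}.
$$
Together with (20), this gives $\operatorname{tr}\widehat\Sigma\ge\kappa_0^2\tau^4p^2/80$ with probability at least $0.72$. The same holds for some fixed $b$, which proves (ii). ∎

### A.4 Proofs of the Corollaries

**Corollary 5.** The upper bound follows from (3) with $\gamma=1/10$. Theorem 4(ii) gives $s^2\gtrsim p/n^2$. If $6\delta^{1/528}<1/2$, Theorem 4(i) for independent uniform signs, where $\kappa=\kappa_0$, gives $s^2\gtrsim L/n^2$. Otherwise $L$ is bounded by an absolute constant, and the first lower bound suffices. ∎

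**Corollary 6.** Let $\mathbb Q$ be the law of $(\mathcal D_1,H)$. Let $\mathbb Q'$ have the same first marginal, with $H\mid\mathcal D_1\sim\mathcal N(\theta,\widehat\Sigma)$. Set $T_S=0$ wherever (1) is undefined. By Lemma 1, the function
$$
\big(\mathbb 1\{T_S\le x\}-x\big)\,\mathbb 1\{\hat S=S\}
$$
has mean zero under $\mathbb Q'$. Its mean under $\mathbb Q$ therefore has modulus at most $|\mathbb Q-\mathbb Q'|(\hat S=S)$, uniformly in $x$. These bounds sum over $S$ to $2d_{\mathrm{TV}}(\mathbb Q,\mathbb Q')$, which is at most $2\delta$ by Theorem 3. ∎
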